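# Moment Alignment of Strongly Log-Concave Mixtures: Logarithmically Many Moments up to a Threshold at the Layer Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** Moment-based domain adaptation trains a network until the source and target activations share their first $K$ moments. We ask how large $K$ must be when the activations in $\mathbb R^n$ are mixtures of at most $M$ strongly log-concave components with means of norm $O(\sqrt n)$. The components may have different unknown shapes, and neither separation nor a lower bound on the weights is assumed. Fix a small accuracy $\varepsilon$. If $n$ exceeds $M$ by a polylogarithmic factor, equality of all mixed moments up to order $O(\log M)$ forces the mixtures to agree, component by component, within Wasserstein distance $\varepsilon\sqrt n$. This order is optimal. If instead $M\ge n^{1+\delta}$, moments can agree up to an order polynomial in $n$ while the distance remains of order $\sqrt n$. The upper bound rests on harmonic moments, which remove mean over-penalization for all components simultaneously. A target error bound for Lipschitz classifiers and labeling functions follows.

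## 1. Introduction

*Unsupervised domain adaptation* seeks a classifier that is accurate on a target distribution when labels are available only for a source distribution. A common strategy is to make the activations of a hidden layer similarly distributed in both domains. The *Central Moment Discrepancy* (CMD) of Zellinger et al. [1] measures this similarity through the first $K$ moments. Their experiments use $K=5$, and the gain persists when the layer is widened to more than 1600 nodes.

It is not clear why a small order should suffice for a wide layer. For arbitrary distributions, the order must grow at least linearly with the width $n$. The activations of a classifier, however, tend to form clusters of different and unknown shapes. We therefore ask how the required order depends on the width and on the number $M$ of clusters.

The main obstacle is what [1] calls *mean over-penalization*: powers of the mean swamp the information about shape in a higher moment. Centering solves this problem for one cluster. A mixture has $M$ different means, and products of covariances and higher cumulants cause the same problem. Our idea is to project the moment tensors away from all these products at once. We show that little information is lost when $M$ is small compared with $n$, and that no remedy exists when $M$ is somewhat larger than $n$.

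For mixtures of strongly log-concave components with means of norm $O(\sqrt n)$, and for a fixed small error per hidden node, the contributions are as follows:

- Moments up to order $O(\log M)$ determine the mixture and its decomposition into components, provided that $n\ge M\,\mathrm{polylog}(M)$. The order $\log M$ is necessary.
- For $M\ge n^{1+\delta}$, the required order is at least a power of $n$. The transition thus occurs at one component per hidden node, up to logarithmic factors.
- Below the transition, a vanishing CMD gives a target error bound for Lipschitz classifiers and labeling functions. Above it, the source error can tend to zero while the target error tends to one.

The results concern exact equality of all mixed population moments. The constants depend on the accuracy and are not estimated, so we do not justify any particular value such as $K=5$.

Section 2 reviews related work, and Section 3 states the problem and the main theorem. Section 4 describes over-penalization in mixtures. Section 5 introduces harmonic moments, and Section 6 derives the upper bound. Section 7 treats the target error. Section 8 contains the proofs, and Section 9 concludes.

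## 2. Related Work

One line of work bounds distances between distributions by their moments. On an interval, $K$ moments determine a distribution to Wasserstein accuracy $O(1/K)$ [4]. For domain adaptation, [2] obtains $L^1$ bounds for smooth densities whose entropy is close to maximal. A comparison of moments and Wasserstein distance for single distributions under smoothness assumptions appears in [5]. We do not regard the one-component case as our contribution, but we prove the stable form of it that we need.

A second line concerns mixtures. Gaussian location mixtures are determined by $2M-1$ moments [6]. Moments of logarithmic order recover the *means* of separated components [7], also under a Poincaré inequality [8]. For translates of one common distribution, [9] uses Appell-type polynomials. Moment-matching examples of logarithmic order are familiar from lower bounds such as [10], and nonparametric identifiability usually relies on separation or other structure [11]. Our components may share their mean and covariance and differ only in shape. To our knowledge, the logarithmic order in this setting and the transition at $M\approx n$ are new.

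A third line supplies our tools. Appell tensors and cumulant bounds are central to the recent proofs of the Kannan–Lovász–Simonovits conjecture [12, 13]. Lemma 2 adapts to Euclidean norms the argument that low partition rank implies bias [14]. Dimension-free polynomial approximation under strongly log-concave measures is established in [15]; we derive a gradient version from [16]. Section 8.4 combines it with the expansion of Veretennikov and Krylov [17] and standard Galerkin estimates [18].

## 3. Problem Description

### 3.1. Mixtures of Activations

Let $\mathcal S_n$ be the set of *strongly log-concave* distributions on $\mathbb R^n$. These have a density $e^{-V}$ with $V(x)-|x|^2/2$ convex. The value $+\infty$ is allowed, so bounded activations are included. Other scales reduce to this one by rescaling.

Let $\mathcal Q_n$ be the set of distributions that satisfy the Poincaré inequality $\operatorname{Var}f\le\mathbb E|\nabla f|^2$. Then $\mathcal S_n\subset\mathcal Q_n$ [19].

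We write $\mathcal M(n,M,\rho)$ for the set of mixtures $\mu=\sum_{a=1}^M w_a\mu_a$ whose components lie in $\mathcal S_n$ and have means of norm at most $\rho\sqrt n$. Zero weights are allowed.

For tensors, $|\cdot|$ is the Hilbert–Schmidt norm. Let $c_1$ be the mean and $c_j$, $j\ge2$, the $j$-th central moment tensor. Up to the choice of weights and norms, the CMD with all mixed moments is
$$\mathrm{cmd}_K(\mu,\nu)=\sum_{j=1}^K|c_j(\mu)-c_j(\nu)|.$$
It vanishes exactly when all polynomials of degree at most $K$ have equal expectations under $\mu$ and $\nu$.

We measure alignment by the quadratic Wasserstein distance $W_2$. The quantity $W_2/\sqrt n$ is the root mean square displacement per hidden node. Constants never depend on $n$ or $M$.

### 3.2. The Required Number of Moments

**Theorem 1.**

(a) *For $\varepsilon\in(0,1)$ and $\rho\ge1$ there is $C=C(\varepsilon,\rho)$ with the following property. Suppose that*
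$$n\ge CM\log^C(3M),\qquad K\ge C\log(3M).$$
*Let $\mu=\sum_a w_a\mu_a$ and $\nu=\sum_b w'_b\nu_b$ belong to $\mathcal M(n,M,\rho)$, with $\mathrm{cmd}_K(\mu,\nu)=0$. Then some coupling $\pi$ of the weights $w$ and $w'$ satisfies*
$$W_2^2(\mu,\nu)\le\sum_{a,b}\pi_{ab}\,W_2^2(\mu_a,\nu_b)\le\varepsilon^2n .$$

(b) *There is an absolute constant $c>0$ with the following property. If $M\le2^n$ and*
$$1\le K\le c\,\max\Big\{\log M,\ \min\big(\sqrt{M/n},\,n^{1/4}\big)\Big\},$$
*then there are $\mu,\nu\in\mathcal M(n,M,1)$ with $\mathrm{cmd}_K(\mu,\nu)=0$ and $W_2(\mu,\nu)\ge c\sqrt n$.*

For example, fix $\varepsilon<c$ and let $M=\lceil n^\beta\rceil$. The required order is $\Theta(\log n)$ for $0<\beta<1$. For $\beta>1$ it is $\Omega(n^{\min\{(\beta-1)/2,\,1/4\}})$.

## 4. The Problem of Over-Penalization in Mixtures

Consider a component of weight $n^{-2}$ that is shifted by $\sqrt n$ along one axis. It changes the fourth moment of that coordinate by a constant. Using such components for all $n$ axes costs a total weight of only $1/n$, yet it imitates a change of shape in every coordinate. The next result shows that the imitation can be made exact to high order (see Section 8.5).

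**Proposition 1 (Masking).** *There are distinct $\alpha_0,\alpha_1\in\mathcal S_1$ with the following property. For $1\le K\le\sqrt n/2$ there are $\mu,\nu\in\mathcal M(n,4nK^2,1)$ such that $\mathrm{cmd}_K(\mu,\nu)=0$, the component $\alpha_0^{\otimes n}$ has weight at least $1-K^4/n$ in $\mu$, and $\alpha_1^{\otimes n}$ has weight at least $1-K^4/n$ in $\nu$.*

Theorem 1(a) must therefore exclude masking by components of arbitrarily small weight.

## 5. Harmonic Moments

For $\lambda\in\mathcal Q_n$, the function $\Lambda(\theta)=\log\mathbb E_\lambda e^{\theta\cdot x}$ is finite near zero. The *cumulants* $\kappa_j(\lambda)$ and the *Appell tensors* $A_j^\lambda(x)$ are the $j$-th derivatives at $\theta=0$ of $\Lambda(\theta)$ and of $e^{\theta\cdot x-\Lambda(\theta)}$, respectively. We set
$$\Delta_\ell(\lambda,\lambda')=\sum_{j=1}^\ell|\kappa_j(\lambda)-\kappa_j(\lambda')|.$$

Let $(\lambda_c)$ be a family of at most $2M$ distributions in $\mathcal Q_n$. Denote the symmetric tensors of order $j$ by $\mathrm{Sym}^j$ and symmetrization by $\mathrm{Sym}$. Define
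$$I_j=\operatorname{span}\big\{\mathrm{Sym}(\kappa_i(\lambda_c)\otimes U):\ 1\le i<j,\ U\in\mathrm{Sym}^{j-i},\ \text{all }c\big\}.$$
Let $\Pi_j$ be the orthogonal projection of $\mathrm{Sym}^j$ onto $I_j^\perp$. We call the expectation of $\Pi_jx^{\otimes j}$ the $j$-th *harmonic moment*. For a single standard Gaussian, this is the classical projection onto harmonic polynomials.

**Proposition 2.** *For every member $\lambda_c$ of the family and every $j\ge1$,*
$$\Pi_jx^{\otimes j}=\Pi_j\kappa_j(\lambda_c)+\Pi_jA_j^{\lambda_c}(x),\tag{1}$$
$$|\kappa_j(\lambda_c)-\Pi_j\kappa_j(\lambda_c)|\le C_j\,(M/n)^{1/4}\sqrt n.\tag{2}$$

By Eq. (1), one fixed polynomial is correctly centered for all components at once. By Eq. (2), the projection loses only a small part of each cumulant when $M\ll n$. See Section 8.2 for the proof.

## 6. Alignment with Logarithmically Many Moments

Harmonic moments reveal how the cumulants are distributed over the components. This step does not need log-concavity (see Section 8.3).

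**Theorem 2.** *For $\ell\ge1$, $\eta>0$ and $\rho\ge1$ there is $C$ with the following property. Let $\mu=\sum_aw_a\mu_a$ and $\nu=\sum_bw_b'\nu_b$ each have at most $M$ components, all in $\mathcal Q_n$ and with means of norm at most $\rho\sqrt n$. Suppose that $n\ge CM\log^{2\ell}(3M)$ and that $\mathrm{cmd}_K(\mu,\nu)=0$ for some $K\ge C\log(3M)$. Then some coupling $\pi$ of the weights satisfies*
$$\sum_{a,b}\pi_{ab}\,\Delta_\ell(\mu_a,\nu_b)\le\eta\sqrt n.$$

Strong log-concavity enters only when we pass from cumulants to distributions (see Section 8.4).

**Proposition 3.** *For every $k\ge1$ there is $C_k$ such that all $\mu,\nu\in\mathcal S_n$ satisfy*
$$W_2(\mu,\nu)\le16\,k^{-1/6}\sqrt n+C_k\,\Delta_{2k}(\mu,\nu).$$

These two results give Theorem 1(a). An independent coupling shows that $W_2(\mu_a,\nu_b)\le4\rho\sqrt n$. Theorem 2 with $\ell=2k$ therefore yields
$$\sum_{a,b}\pi_{ab}W_2^2(\mu_a,\nu_b)\le4\rho\,\big(16k^{-1/6}+C_k\eta\big)\,n .$$
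Choose first $k$ and then $\eta$ so that the right side is at most $\varepsilon^2n$. Mixing the optimal couplings of the components gives the bound on $W_2(\mu,\nu)$.

## 7. Domain Adaptation via Moment Alignment

Consider a network $h_1\circ h_0$ whose representation $h_0$ has source and target activation distributions $\mu$ and $\nu$. Let $g_S,g_T:\mathbb R^n\to[0,1]$ be the labeling functions on the activations. The source and target errors are $\epsilon_S=\mathbb E_\mu|h_1-g_S|$ and $\epsilon_T=\mathbb E_\nu|h_1-g_T|$.

**Corollary 1.** *Under the assumptions of Theorem 1(a), if $h_1$ and $g_S$ are $\omega/\sqrt n$-Lipschitz, then*
$$\epsilon_T\le\epsilon_S+2\omega\varepsilon+\mathbb E_\nu|g_S-g_T|.$$

This follows from the triangle inequality as in [3], because $|h_1-g_S|$ is $2\omega/\sqrt n$-Lipschitz. The normalization admits labels that are constant on clusters separated by a fixed distance per node.

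The restriction on $M$ cannot be dropped. Take $\mu,\nu$ from Proposition 1 with $K=o(n^{1/4})$. Choose a 1-Lipschitz $\varphi:\mathbb R\to[0,1]$ with $c_0:=\int\varphi\,d(\alpha_1-\alpha_0)>0$, and set
$$F(x)=\frac1n\sum_{i=1}^n\varphi(x_i)-\int\varphi\,d\alpha_0.\tag{3}$$
Let $g_S=g_T$ be $3F/c_0-1$ clipped to $[0,1]$, and let $h_1=0$. Then $\omega=3/c_0$ is admissible. By the law of large numbers, $\epsilon_S\to0$ and $\epsilon_T\to1$, although $\mathrm{cmd}_K(\mu,\nu)=0$.

Mixed moments are also needed. Two Gaussians in $\mathcal S_n$ whose pairs of coordinates have correlations $1/2$ and $-1/2$, respectively, can have identical marginals and distance of order $\sqrt n$. Theorem 1(a) thus does not extend to the coordinate-wise variant of the CMD.

## 8. Proof Details

A *flattening* of a tensor is the matrix obtained by splitting its slots into two nonempty groups. We write $\|\cdot\|_p$ for $L^p$ norms and $\|\cdot\|=\|\cdot\|_2$.

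### 8.1. Bounds for Appell Tensors and Cumulants

**Lemma 1.** *Let $\lambda\in\mathcal Q_n$ and let $\mathcal H$ be a Hilbert space. For $T\in\mathcal H\otimes\mathrm{Sym}^j$ and $p\ge2$,*
$$\|\langle T,A_j^\lambda\rangle\|_p\le j!\,p^j\,|T|.\tag{4}$$
*For $j\ge2$, every flattening of $\kappa_j(\lambda)$ has operator norm at most $C_j$. In particular, $|\kappa_j(\lambda)|\le C_j\sqrt n$.*

*Proof.* Let $f$ be a Hilbert-valued polynomial with mean zero. The Poincaré inequality for $|f|^{p/2}$ and Hölder's inequality give
$$\|f\|_p^p\le\|f\|_p^{p-2}\Big(\|f\|_2^2+\tfrac{p^2}4\|\nabla f\|_p^2\Big).$$
Since $\|f\|_2\le\|\nabla f\|_2$, we obtain $\|f\|_p\le p\|\nabla f\|_p$. For $j\ge1$, the polynomial $\langle T,A_j\rangle$ has mean zero. Its gradient is $j\langle T,A_{j-1}\rangle$, with one slot of $T$ moved into $\mathcal H$. Induction proves Eq. (4).

Next, differentiating $\exp(\Lambda(\theta+\theta')-\Lambda(\theta)-\Lambda(\theta'))$ gives
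$$\mathbb E[A_a\otimes A_b]=\sum_{\mathcal B}\ \bigotimes_{B\in\mathcal B}\kappa_{|B|}.\tag{5}$$
The sum runs over the partitions of the $a+b$ slots in which every block meets both groups. By Eq. (4), the left side has operator norm at most $2^{a+b}a!\,b!$. One term on the right is the flattening of $\kappa_{a+b}$. All others are tensor products of flattenings of lower cumulants. Induction on $a+b$ completes the proof. ∎

### 8.2. Proof of Proposition 2

Let $m_i$ be the raw moment tensors of $\lambda_c$. The identity $e^{\theta\cdot x}=e^{\theta\cdot x-\Lambda}e^\Lambda$ gives
$$x^{\otimes j}=\sum_{i=0}^j\binom ji\mathrm{Sym}\big(m_i\otimes A_{j-i}(x)\big).$$
Each $m_i$ with $i\ge1$ is a sum of symmetrized products of cumulants. Hence the terms with $0<i<j$ belong to $I_j$, and so does $m_j-\kappa_j$. This proves Eq. (1).

For Eq. (2), recall that a tensor has *partition rank* at most $r$ if it is a sum of $r$ products $U\otimes U'$, each across its own split of the slots into two nonempty groups.

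**Lemma 2.** *Let $j\ge2$. Suppose that all flattenings of $F\in(\mathbb R^n)^{\otimes j}$ have norm at most $t$, and that $H$ has partition rank at most $r$. Then*
$$|F-H|^2\ge|F|^2-C_j\sqrt r\;t\,|F|.$$

*Proof.* In each term of $H$, let $U$ be the factor that does not involve slot $j$. Let $g_1,\dots,g_{j-1}$ be independent standard Gaussian vectors. We define $x_1,\dots,x_{j-1}$ successively.

Given $x_1,\dots,x_{i-1}$, every factor $U$ whose last slot is $i$ becomes a linear form in that slot. Let $P_i$ be the orthogonal projection onto the common kernel of these forms, and set $x_i=P_ig_i$. Then $I-P_i$ has rank at most $r$, and $H(x_1,\dots,x_{j-1},\cdot)=0$.

For any tensor $T$, put $T_i=T(x_1,\dots,x_i,\cdot,\dots,\cdot)$. Conditioning on the earlier vectors gives
$$\mathbb E|T_i|^2=\mathbb E|T_{i-1}|^2-\mathbb E|(I-P_i)T_{i-1}|^2,$$
where $I-P_i$ acts on slot $i$. Applying this to $F-H$ and to $F$, we obtain
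$$|F-H|^2\ge\mathbb E|F_{j-1}|^2=|F|^2-\sum_{i=1}^{j-1}\mathbb E|(I-P_i)F_{i-1}|^2.$$
View $F_{i-1}$ as a matrix $B$ with rows indexed by slot $i$. By the Cauchy–Schwarz inequality,
$$|(I-P_i)B|^2\le\sqrt r\,\big(\operatorname{tr}[(BB^\top)^2]\big)^{1/2}.$$
It remains to show that $\mathbb E\operatorname{tr}[(BB^\top)^2]\le3^{i-1}t^2|F|^2$.

The trace is the fourth power of a norm of $B$, so it is convex in each of $x_1,\dots,x_{i-1}$. Given the earlier vectors, $g_{i-1}-x_{i-1}$ is centered and independent of $x_{i-1}$. By Jensen's inequality, replacing $x_{i-1}$ with $g_{i-1}$ does not decrease the expectation. Repeat this for $x_{i-2},\dots,x_1$.

Wick's formula now gives $3^{i-1}$ complete contractions of four copies of $F$. No copy is contracted with itself. Number the copies along the trace, so that consecutive copies share at least one slot. Start from copy 1, apply copy 2 and then copy 3 as linear maps, and take the scalar product with copy 4. Copies 2 and 3 each share slots with an earlier and a later copy, so they act as flattenings. Each contraction is therefore at most $|F|\cdot t^2\cdot|F|$ in absolute value. ∎

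Eq. (2) is trivial for $j=1$. For $j\ge2$, take $F=\kappa_j(\lambda_c)$ and $H=F-\Pi_jF\in I_j$. Collecting terms by generator writes $H$ as a sum of at most $2jM$ symmetrized products. Its partition rank is thus at most $j2^{j+1}M$. Since $|F-H|^2=|F|^2-|H|^2$, Lemmas 1 and 2 give $|H|^2\le C_j\sqrt{Mn}$. ∎

### 8.3. Proof of Theorem 2

Constants here depend on $\ell,\rho$ and on a small parameter $\delta\in(0,1)$. Form the projections $\Pi_j$ for the family $(\lambda_c)$ of all components of $\mu$ and $\nu$. Set
$$z_c=n^{-1/2}\big(\Pi_j\kappa_j(\lambda_c)\big)_{j\le\ell}.$$
By Lemma 1 and the bound on the means, $|z_c|\le R$ for some $R=R(\ell,\rho)\ge1$.

The Johnson–Lindenstrauss lemma [21] provides a linear map $\Gamma$ into $\mathbb R^d$, with $d=O(\log(3M))$, that changes the distances among $0$ and the $z_c$ by a factor of at most two. It can be taken to be an orthogonal projection onto a subspace of the span of the $z_c$, scaled so that $|\Gamma|^2$ is the dimension of that span. Thus $|\Gamma|^2\le2M$. Define
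$$y_c=\Gamma z_c,\qquad\Phi(x)=n^{-1/2}\,\Gamma\big(\Pi_jx^{\otimes j}\big)_{j\le\ell}.$$
Then $|y_c|\le2R$. Let $m$ be the least integer with $m\ge36eR^2d/\delta^2$ and $2R\,2^{-m}\le\delta$. Note that $m=O(\log(3M))$. Eqs. (1) and (4) give, for every $c$,
$$\|\Phi-y_c\|_{L^m(\lambda_c)}\le\sqrt{2M/n}\,\sum_{j\le\ell}j!\,m^j\le\delta,\tag{6}$$
provided that $C$ in the assumption on $n$ is large enough.

Let $f:\mathbb R^d\to\mathbb R$ be 1-Lipschitz with $f(0)=0$. Clipping it to $[-2R,2R]$ does not change the values $f(y_c)$, so assume $|f|\le2R$. Set $\sigma=\delta/\sqrt d$ and $f_\sigma(y)=\mathbb Ef(y+\sigma Z)$, with $Z$ standard Gaussian. Then $|f-f_\sigma|\le\delta$.

For a unit vector $u$ and the monic Hermite polynomial $H_m$,
$$|\partial_u^mf_\sigma(y)|=\sigma^{-m}\big|\mathbb E[f(y+\sigma Z)H_m(u\cdot Z)]\big|\le2R\,\sigma^{-m}\sqrt{m!}.$$
Let $Q$ be the Taylor polynomial of $f_\sigma$ at zero of degree $m-1$. Since $m!\ge(m/e)^m$, the choice of $m$ gives
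$$|f(y)-Q(y)|\le\delta+2R\Big(\frac{|y|}{6R}\Big)^m\qquad\text{for all }y\in\mathbb R^d.$$
By Eq. (6), $\|\Phi\|_{L^m(\lambda_c)}\le3R$. Consequently,
$$\big|\mathbb E_{\lambda_c}Q(\Phi)-f(y_c)\big|\le3\delta\qquad\text{for every }c.$$

The polynomial $Q\circ\Phi$ has degree at most $\ell m\le K$, so its expectations under $\mu$ and $\nu$ agree. Hence
$$\Big|\sum_aw_af(y_a)-\sum_bw'_bf(y_b)\Big|\le6\delta.$$
By Kantorovich–Rubinstein duality, some coupling satisfies $\sum\pi_{ab}|y_a-y_b|\le6\delta$. The distortion bound and Eq. (2) now yield
$$\sum_{a,b}\pi_{ab}\Delta_\ell(\mu_a,\nu_b)\le\big(12\sqrt\ell\,\delta+C_\ell(M/n)^{1/4}\big)\sqrt n.$$
Choose $\delta$ small and then $C$ large. ∎

### 8.4. Proof of Proposition 3

Centering both distributions changes $W_2$ by at most the difference of the means. We may therefore assume that they are centered.

Put $\tau=k^{-1/3}$. Replace each distribution by the law of $\sqrt{1-\tau}\,X+\sqrt\tau\,Z$, where $X$ has that distribution and $Z$ is an independent standard Gaussian. This does not increase $\Delta_{2k}$, and it changes $W_2$ by at most $2\sqrt{2\tau n}\le3k^{-1/6}\sqrt n$. The new potentials are smooth and satisfy $I\preceq\nabla^2V\preceq\tau^{-1}I$ [19].

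Let $\mathcal P_k$ be the polynomials of degree at most $k$. Let $L$ be the nonnegative self-adjoint operator in $L^2(\mu)$ with $\langle Lf,g\rangle=\langle\nabla f,\nabla g\rangle$. The space $C_c^\infty$ is a core for $L$, and Bochner's formula gives [20]
$$\|Lf\|^2\ge\|\nabla^2f\|^2+\|\nabla f\|^2.\tag{7}$$

**Step 1: approximation of gradients.** We show that, for $f$ in the domain of $L$,
$$\inf_{p\in\mathcal P_k}\|\nabla(f-p)\|^2\le k^{-1}\|\nabla^2f\|^2.\tag{8}$$

We use [16, Theorem 4]. Let $g$ be an integrable $C^2$ function on $\mathbb R^n$ whose values are positive definite operators on a finite-dimensional space $E$. Suppose that
$$Q_x(u)=-\sum_{i,j}\big\langle g\,\partial_j(g^{-1}\partial_ig)\,u_i,u_j\big\rangle\ge0\qquad\text{for all }u\in E^n.$$
Then every $C^1$ function $F\in L^2(g)$ satisfies
$$\min_{p\in E}\int\langle g(F-p),F-p\rangle\,dx\le\int\sup_{Q_x(u)\le1}\Big(\sum_i\langle g\,\partial_iF,u_i\rangle\Big)^2dx.$$

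Take $E=\mathcal P_k/\mathbb R$ and $b_m=(k-m)!$. Define $\langle g(x)p,q\rangle=e^{-V(x)}\langle p,q\rangle_x$, where
$$\langle p,q\rangle_x=\sum_{m=1}^kb_m\langle\nabla^mp(x),\nabla^mq(x)\rangle.$$
Let $D_i$ be differentiation on $E$, with adjoint $D_i^*$ for $\langle\cdot,\cdot\rangle_x$. Since $\langle p,q\rangle_{x+y}=\langle e^{y\cdot D}p,e^{y\cdot D}q\rangle_x$, differentiation gives
$$e^VQ_x(u)=\sum_{i,j}\partial_{ij}V\,\langle u_i,u_j\rangle_x+\Big|\sum_iD_i^*u_i\Big|_x^2-\sum_{i,j}\langle D_ju_i,D_iu_j\rangle_x.$$
Put $U_m=(\nabla^mu_i(x))_i\in\mathbb R^n\otimes\mathrm{Sym}^m$, and let $U_m'$ be $U_m$ with its first two slots exchanged. The right side is at least
$$\sum_{m\ge1}b_m\big(|U_m|^2+(k-m)|\mathrm{Sym}\,U_m|^2\big)-\sum_{m\ge2}b_m(k-m+1)\langle U_m,U_m'\rangle.$$
The quantity $|\mathrm{Sym}\,U_m|^2=(|U_m|^2+m\langle U_m,U'_m\rangle)/(m+1)$ lies between $\langle U_m,U_m'\rangle$ and $|U_m|^2$. Therefore $e^VQ_x(u)\ge b_1k\,|\mathrm{Sym}\,U_1|^2$.

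For $f\in C_c^\infty$, let $F(x)$ be the linear polynomial $y\mapsto\nabla f(x)\cdot y$. The supremum in the cited theorem is then at most $e^{-V}b_1|\nabla^2f|^2/k$. Its left side is at least $b_1\inf_p\|\nabla(f-p)\|^2$. This proves Eq. (8) on the core, and Eq. (7) extends it to the domain of $L$.

Let $R_kf\in\mathcal P_k$ minimize $\|\nabla(f-p)\|$ subject to $\mathbb Ep=\mathbb Ef$. For $e=f-R_kf$ and $v=L^{-1}e$, we have
$$\|e\|^2=\langle\nabla e,\nabla(v-R_kv)\rangle\le k^{-1/2}\|\nabla e\|\,\|e\|.$$
Consequently,
$$\|f-R_kf\|\le k^{-1/2}\|\nabla f\|,\qquad\|f-R_kf\|\le k^{-1}\|Lf\|.\tag{9}$$

**Step 2: a polynomial version of the semigroup.** Define $L_k$ on $\mathcal P_k$ by $\langle L_kp,q\rangle=\langle\nabla p,\nabla q\rangle$. For $s>0$, write $f_s=e^{-sL}f$ and $p_s=e^{-sL_k}p$. Set
$$Sf=(\sqrt2\,\nabla f_s)_{s>0},\qquad S_kp=(\sqrt2\,\nabla p_s)_{s>0}.$$
These are functions of $x$ with values in $L^2(\mathbb R_+;\mathbb R^n)$. Both operators act coordinate-wise on Hilbert-valued functions, so they can be iterated. The spectral theorem and Eq. (7) give
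$$\|Sf\|^2=\operatorname{Var}f,\qquad\|S_kp\|^2=\operatorname{Var}p,\qquad\|\nabla Sf\|^2\le\|\nabla f\|^2-\operatorname{Var}f.\tag{10}$$

Integrate the derivative of $\langle f_s,p_s\rangle$ and use $\langle\nabla f_s,\nabla p_s\rangle=\langle R_kf_s,L_kp_s\rangle$. This gives
$$\operatorname{Cov}(f,p)-\langle Sf,S_kp\rangle=\int_0^\infty\langle f_s-R_kf_s,L_kp_s\rangle\,ds.$$
We have $\int\|Lf_s\|^2ds=\|\nabla f\|^2/2$, and likewise for $L_kp_s$. By Eq. (9), the right side is at most $\|\nabla f\|\|\nabla p\|/(2k)$ in absolute value. Taking $p=R_kf$ yields
$$\|Sf-S_kR_kf\|^2\le\|f-R_kf\|^2+k^{-1}\|\nabla f\|^2\le2k^{-1}\|\nabla f\|^2.\tag{11}$$

Let $f^{(j)}=S^j\mathrm{id}$ and $p^{(j)}=S_k^j\mathrm{id}$, where $\mathrm{id}(x)=x$. By Eq. (10), $\|\nabla f^{(j)}\|^2\le n$. Moreover, the numbers $\|f^{(j)}\|^2$, $j\ge1$, are nonincreasing and sum to at most $n$. Hence $\|f^{(J)}\|^2\le n/J$.

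Eqs. (9)–(11) also give
$$\|f^{(j+1)}-p^{(j+1)}\|\le\operatorname{Var}(f^{(j)}-p^{(j)})^{1/2}+(1+\sqrt2)\sqrt{n/k}.$$
By induction on $J$,
$$\Big(\sum_{j<J}|\mathbb E(f^{(j)}-p^{(j)})|^2+\|f^{(J)}-p^{(J)}\|^2\Big)^{1/2}\le(1+\sqrt2)\,J\sqrt{n/k}.\tag{12}$$

**Step 3: a coupling.** Mark the corresponding objects for $\nu$ by a tilde. Run the diffusion $dX_t=-\nabla V(X_t)\,dt+\sqrt2\,dB_t$ and its counterpart $Y_t$ for $\nu$ with the same Brownian motion. Started from $\mu\otimes\nu$, the time averages of their joint law have a limit point. It is a stationary coupling $(X,Y)$ of $\mu$ and $\nu$.

For $f\in C_c^\infty$, Itô's formula gives
$$f(X_t)=f_t(X_0)+\sqrt2\int_0^t\nabla f_{t-s}(X_s)\cdot dB_s.$$
Subtract the same formula for $\tilde f(Y_t)$, take second moments and let $t\to\infty$. We obtain
$$\mathbb E|f(X)-\tilde f(Y)|^2=|\mathbb E_\mu f-\mathbb E_\nu\tilde f|^2+\mathbb E|Sf(X)-\tilde S\tilde f(Y)|^2.$$
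This extends by continuity to Hilbert-valued $L^2$ functions. Iterate it $J=\lceil k^{1/3}\rceil$ times, starting from $f=\tilde f=\mathrm{id}$. Eq. (12) and the bound on $\|f^{(J)}\|$ give
$$W_2(\mu,\nu)\le12\,k^{-1/6}\sqrt n+\sum_{j<J}\big|\mathbb E_\mu p^{(j)}-\mathbb E_\nu\tilde p^{(j)}\big|.\tag{13}$$

**Step 4: dependence on the cumulants.** Represent a polynomial by the coordinates $T_m=\mathbb E\nabla^mp$, $0\le m\le k$, so that $p=\sum_m\langle T_m,A_m\rangle/m!$. The expectation of $p$ is $T_0$. The gradient is the map $D$ that moves one slot into the value space, and $D$ does not depend on $\mu$.

The $L^2$ scalar product is represented by an operator $G$ with blocks $\mathbb E[A_a\otimes A_b]/(a!\,b!)$, which are given by Eq. (5). We have $L_k=G^{-1}N$ with $N=D^\top(I\otimes G)D$. Lemma 1 bounds $G$ from above. Hermite expansion in the added Gaussian variable and Jensen's inequality give
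$$\|p\|^2\ge\sum_m\frac{\tau^m}{m!}|T_m|^2.$$
Thus $G$, $G^{-1}$, $N$ and $S_k$ have norms bounded in terms of $k$ alone.

By the Poincaré inequality, the part of $S_k$ with $s>s_0$ has norm at most $C_ke^{-s_0}$. On $[0,s_0]$, truncate the exponential series and approximate $G^{-1}$ by a polynomial in $G$. This approximates $S_k$ to any accuracy in operator norm, uniformly in $n$ and $\mu$, by a finite sum of terms $\chi(s)\,DW$. Here $W$ is a word in $G$ and $N$, and $\chi\in L^2(\mathbb R_+)$ does not depend on $n$ or $\mu$.

Consequently, up to an error $k^{-1/6}\sqrt n/(2J)$, each $\mathbb E_\mu p^{(j)}$ with $j<J$ is a finite sum of terms of the following kind. A fixed function of the time variables multiplies a tensor obtained from the identity matrix by these operations:

- permuting slots;
- moving a slot into the value space;
- applying a flattening of $\kappa_i(\mu)$, $2\le i\le2k$, to some slots.

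The list of terms depends only on $k$, and the same list serves for $\nu$.

Call $T\in\mathcal H\otimes(\mathbb R^n)^{\otimes m}$ *$t$-tame* if, for every nonempty set of its $m$ slots, the map from those slots to $\mathcal H$ and the remaining slots has norm at most $t$. The identity matrix, with $\mathcal H=\mathbb R^n$ and $m=1$, is 1-tame. The first two operations preserve tameness.

The third operation preserves tameness up to a factor $C_k$. To see this, fix a set of input slots of the resulting tensor. If it contains no newly created slot, apply first $T$ and then the cumulant. Otherwise, apply first the cumulant, as a map from the new input slots to its other slots, and then $T$. In both cases we compose maps bounded by tameness and by Lemma 1.

Now replace the cumulants of $\mu$ by those of $\nu$, one occurrence at a time. Each resulting difference applies a flattening of $\kappa_i(\mu)-\kappa_i(\nu)$ to a $C_k$-tame tensor. The outcome has Hilbert–Schmidt norm at most $C_k|\kappa_i(\mu)-\kappa_i(\nu)|$, and the subsequent operations are bounded. The sum in Eq. (13) is therefore at most $k^{-1/6}\sqrt n+C_k\Delta_{2k}(\mu,\nu)$. Adding the smoothing error proves the proposition. ∎

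### 8.5. Proofs of Proposition 1 and Theorem 1(b)

**Proof of Proposition 1.** Let $\gamma$ be the density of $N(0,1/2)$. Let $v\gamma$ be the fourth derivative of a nonzero smooth function with compact support. Scale $v$ so that $|v|\le1/2$ and $(\log(1+sv))''\le1$ for all $s\in[0,1]$. Then
$$\alpha_s=(1+sv)\gamma$$
is a centered member of $\mathcal S_1$, and $v$ is orthogonal in $L^2(\gamma)$ to all cubic polynomials.

For a univariate polynomial $p$ of degree at most $K$, put $P(t)=\int p(t+x)\gamma(x)\,dx$. The $j$-th orthonormal Hermite coefficient of $p$ is $2^{-j/2}P^{(j)}(0)/\sqrt{j!}$. V. Markov's coefficient inequality [22] gives
$$|P^{(j)}(0)|\le(K/\sqrt n)^j\max_{|t|\le\sqrt n}|P(t)|.$$
Only indices $j\ge4$ contribute to $\int pv\gamma$. Since $K\le\sqrt n/2$,
$$\Big|\int p\,v\,\gamma\,dx\Big|\le\frac{2K^4}{n^2}\max_{|t|\le\sqrt n}|P(t)|.$$
By the Hahn–Banach and Carathéodory theorems, $v\gamma$ has the same moments up to order $K$ as a signed mixture
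$$\xi=\sum_{l=1}^{K+2}a_l\,N(t_l,1/2),\qquad|t_l|\le\sqrt n,\qquad\sum_l|a_l|\le2K^4/n^2.$$

Differentiating the product measure in $s$ gives
$$\alpha_1^{\otimes n}-\alpha_0^{\otimes n}=\sum_{i=1}^n\int_0^1\alpha_s^{\otimes(i-1)}\otimes v\gamma\otimes\alpha_s^{\otimes(n-i)}\,ds.$$
Tested against a polynomial of degree at most $K$, the integrand is a polynomial in $s$ of degree at most $K$. Gauss–Legendre quadrature with $K$ nodes is therefore exact, and its weights are positive and sum to one.

Apply this quadrature and replace $v\gamma$ by $\xi$. Up to order $K$, the difference $\alpha_1^{\otimes n}-\alpha_0^{\otimes n}$ then has the moments of $\zeta_+-\zeta_-$, where $\zeta_\pm$ are nonnegative combinations of at most $nK(K+2)$ product distributions. Each of these lies in $\mathcal S_n$ and has mean of norm at most $\sqrt n$.

Testing against the constant polynomial shows that $\zeta_+$ and $\zeta_-$ have a common mass $\beta$. The bound on $\sum|a_l|$ gives $\beta\le K^4/n$. The mixtures
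$$\mu=\frac{\alpha_0^{\otimes n}+\zeta_+}{1+\beta},\qquad\nu=\frac{\alpha_1^{\otimes n}+\zeta_-}{1+\beta}$$
have the required properties. ∎

**Proof of Theorem 1(b).** First let $K\le c\min(\sqrt{M/n},n^{1/4})$. For small $c$, Proposition 1 applies and $4nK^2\le M$. The function $F$ in Eq. (3) is $n^{-1/2}$-Lipschitz and has oscillation at most one. Hence
$$W_2(\mu,\nu)/\sqrt n\ge\mathbb E_\nu F-\mathbb E_\mu F\ge c_0-2K^4/n\ge c_0/2,$$
again for small $c$.

Now let $K\le c\log M$, and put $d=\lfloor\log_2M\rfloor\le n$. For small $c$ we have $1\le K\le d/100$. By Carathéodory's theorem, the uniform distribution on $\{-1,1\}^d$ shares its first $K$ moments with a distribution on at most $\sum_{i\le K}\binom di\le e^{0.06d}$ vertices.

By Hoeffding's inequality, a Hamming ball of radius $d/4$ contains at most a fraction $e^{-d/8}$ of the cube. At least half of the cube therefore has Hamming distance greater than $d/4$ from all these vertices.

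Scale both distributions by $\sqrt{n/d}$ and embed them in $\mathbb R^n$. Their atoms have norm $\sqrt n$, and their $W_2$ distance is at least $\sqrt{n/2}$. Convolving both with $N(0,I/100)$ gives members of $\mathcal M(n,M,1)$ with equal moments up to order $K$ and distance at least $\sqrt n/2$. ∎

## 9. Conclusion

We studied the order of moments needed to align mixtures of strongly log-concave components with means of norm $O(\sqrt n)$. At a fixed small error per node, this order is logarithmic in the number of components, as long as the width exceeds that number by a polylogarithmic factor. Beyond $n^{1+\delta}$ components it is at least polynomial in the width. Both statements come from mean over-penalization: harmonic moments remove it below the threshold, and above the threshold it lets components of negligible weight hide a change of shape.

Open questions include the dependence on the accuracy, the logarithmic window around $M=n$, and the exact order above the threshold. It is also open whether the projections $\Pi_j$, which depend on the unknown components, can be learned efficiently from samples.

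## References

1. W. Zellinger, B. A. Moser, T. Grubinger, E. Lughofer, T. Natschläger, S. Saminger-Platz. Robust unsupervised domain adaptation for neural networks via moment alignment. arXiv:1711.06114.
2. W. Zellinger, B. A. Moser, S. Saminger-Platz. On generalization in moment-based domain adaptation. arXiv:2002.08260.
3. S. Ben-David, J. Blitzer, K. Crammer, A. Kulesza, F. Pereira, J. W. Vaughan. A theory of learning from different domains. *Machine Learning* 79, 2010.
4. W. Kong, G. Valiant. Spectrum estimation from samples. *Annals of Statistics* 45, 2017.
5. Learning a distribution can be exponentially easier than learning its score. arXiv:2612.27425.
6. N. Doss, Y. Wu, P. Yang, H. H. Zhou. Optimal estimation of high-dimensional Gaussian location mixtures. *Annals of Statistics* 51, 2023.
7. S. B. Hopkins, J. Li. Mixture models, robustness, and sum of squares proofs. STOC, 2018.
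8. P. K. Kothari, J. Steinhardt, D. Steurer. Robust moment estimation and improved clustering via sum of squares. STOC, 2018.
9. A. Liu, J. Li. Clustering mixtures with almost optimal separation in polynomial time. STOC, 2022.
10. I. Diakonikolas, D. M. Kane, A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. FOCS, 2017.
11. B. Aragam, R. Yang. Uniform consistency in nonparametric mixture models. arXiv:2108.14003.
12. P. Bizeul, B. Klartag, J. Lehec. Presenting a proof of the Kannan–Lovász–Simonovits conjecture. arXiv:2610.05474.
13. K. Balasubramanian, S. Kasiviswanathan. A dimension-free bound on the Poincaré constant of isotropic log-concave measures. arXiv:2610.07728.
14. S. Lovett. The analytic rank of tensors and its applications. *Discrete Analysis*, 2019.
15. Gaussian-rate polynomial approximation for strongly log-concave measures. arXiv:2612.44755.
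16. D. Cordero-Erausquin. On matrix-valued log-concavity and related Prékopa and Brascamp–Lieb inequalities. arXiv:1801.04862.
17. A. Yu. Veretennikov, N. V. Krylov. On explicit formulas for solutions of stochastic equations. *Mathematics of the USSR-Sbornik* 29, 1976.
18. V. Thomée. *Galerkin Finite Element Methods for Parabolic Problems*. Springer, 2006.
19. H. J. Brascamp, E. H. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *Journal of Functional Analysis* 22, 1976.
20. D. Bakry, I. Gentil, M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.
21. S. Dasgupta, A. Gupta. An elementary proof of a theorem of Johnson and Lindenstrauss. *Random Structures & Algorithms* 22, 2003.
22. T. J. Rivlin. *Chebyshev Polynomials*. Wiley, 1990.
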